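# The Number of Mixed Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hopfield network that stores random patterns also remembers mixtures of them that were never stored. We determine how many of these mixed memories there are, up to a constant factor in the exponent. The known families contain at most $2^{O(n\log n)}$ mixtures of $n$ given patterns, and Gayrard has conjectured that there are no others. We show that the true number is $2^{\Theta(n^2)}$. It lies between $2^{(0.651-o(1))n^2}$ and $2^{n^2}$, so the conjecture fails for the classical Hopfield model for every large odd $n$. The same bounds hold for the stable states of a network with $n$ orthogonal patterns on $2^n$ neurons.

We then consider random networks of finite size. With $M$ patterns and $N\ge M^{2+\varepsilon}$ neurons, the number of stable states is $2^{\Theta(M\min\{M,\log N\})}$ with high probability. If $N$ is superpolynomial in $M$ and at most $2.46^M$, it is $N^{(1/2+o(1))M}$.

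## 1 Introduction

How many things does an associative memory remember that it was never taught? A Hopfield network stores binary patterns by the Hebbian rule and recalls them by descending an energy function. Any local minimum of the energy can end this descent. To understand how recall fails, we need to know the unintended minima.

The update rule can be read as a weighted vote. Each stored pattern receives a weight equal to its overlap with the current state, and each neuron follows the weighted majority of the patterns. Consider the network in Figure 1.

```
pattern 1   + + + + + + + + + + + + + + + +     5/8
pattern 2   + + + + + + + + - - - - - - - -     3/8
pattern 3   + + + + - - - - + + + + - - - -     3/8
pattern 4   + + - - + + - - + + - - + + - -     1/8
pattern 5   + - + - + - + - + - + - + - + -     1/8

state       + + + + + + + + + + + + + - - -
```

*Figure 1: Five orthogonal patterns, a state, and their overlaps. The columns stand for equally large groups of at least three neurons.*

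The state is none of the five patterns. Yet a vote with weights $5,3,3,1,1$ reproduces it in every column, so the network never leaves it. A mixture that reproduces its own weights in this way is called a *mixed memory*. Five long random patterns have the same mixed memory, since up to sign their columns are spread almost evenly over the sixteen types shown.

Mixed memories look like coincidences, because $n$ weights have to satisfy $n$ equations. The standard examples are the majority of an odd number of patterns, and hierarchies in which one majority breaks the ties of another. Gayrard [7] constructed all these hierarchies and conjectured that her list is complete. The list has at most $4^n n!$ members on $n$ given patterns.

The state in Figure 1 is not on the list. This could be an isolated exception, but we prove that the list misses almost everything. The number of mixed memories of $n$ patterns is at least
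$$(\pi/2)^{\,n^2-O(n\log n)},\qquad \text{where } \log_2(\pi/2)\approx 0.651 .$$
For comparison, there are at most $2^{n^2}$ weighted majority rules on $n$ voters altogether.

The proof rests on an exact identity. We choose $O(\log n)$ of the weights so that the vote, averaged over these patterns, is a linear function of the rounded sum of the other votes. The remaining weights then reproduce themselves almost regardless of their values. They need only satisfy one quadratic constraint and a mild equidistribution condition.

The construction does not need astronomically many neurons. With $M$ random patterns, it gives the correct order of the exponent of the number of stable states as soon as there are $N\ge M^{2+\varepsilon}$ neurons. For a wide range of larger $N$, it also gives the correct leading constant.

## 2 Related Work

The model is due to Hopfield [9]. Amit, Gutfreund and Sompolinsky [1] found that symmetric mixtures of an odd number of patterns are stable, and discovered some asymmetric mixtures numerically. Komlós and Paturi [10] gave a rigorous treatment of convergence and of extraneous stable states for random patterns. Bruck and Roychowdhury [2] showed that even orthogonal patterns can create a number of spurious states that is exponential in the number of patterns. Gardner [6] computed the expected number of stable states when $M$ is proportional to $N$. That is a different regime from ours, although our upper bound for finite networks is also a first moment argument.

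The closest work is that of Gayrard [7]. She splits an odd number $n$ of patterns into blocks of sizes $n_1,\dots,n_\ell$, all even except the last. The patterns in block $j$ have overlap $\alpha_{n_1}\cdots\alpha_{n_j}$, where
$$\alpha_r=2^{1-r}\binom{r-1}{\lfloor (r-1)/2\rfloor}.$$
She proves that these vectors are mixed memories whenever later blocks only break ties of earlier ones. Her Conjecture 1.4 states that, up to signs and permutations, there are no others for odd $n$. It is stated for general energy functions, with numerical evidence from the classical quadratic energy, which is the case we treat. For $n=5$, the largest overlap of a listed vector is $1/2$ or $3/8$, which excludes Figure 1.

In learning theory, the overlaps of a weighted vote are known as its Chow parameters [3]. Mixed memories correspond to balanced threshold functions whose Chow parameters are valid weights. Weinberger and Shayevitz [13] study these under the name *strongly spectral threshold* functions. The weights of Figure 1 appear in their Example 3.7, with no reference to Hopfield networks. Our result shows that there are $2^{\Theta(n^2)}$ such threshold functions.

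Averaging is a known way to make a threshold linear. In signal processing this is called dithering [8, 11]. For majority votes, Fritsch and Wattenhofer [5] group proposals by Hamming weight and show that a suitably weighted average of a voter's support is exactly linear in the voter's opinions. Lemma 4.3 is an identity of this kind, and its proof uses the same grouping and a telescoping binomial sum from their appendix. The additional difficulty here is that the variables we average over are themselves patterns, so their weights must be reproduced as well.

## 3 Formal Model

A network has $N$ neurons and stores $M$ patterns in $\{\pm1\}^N$. We write $x_i\in\{\pm1\}^M$ for the values of the patterns at neuron $i$. Unless stated otherwise, $x_1,\dots,x_N$ are independent and uniform.

A state $\sigma\in\{\pm1\}^N$ has *overlap* $m(\sigma)=\frac1N\sum_i\sigma_ix_i$ and energy $-\frac12\|m(\sigma)\|_2^2$. The *field* at neuron $i$ is
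$$h_i(\sigma)=\frac1N\sum_{j\ne i}\langle x_i,x_j\rangle\sigma_j,\qquad\text{so}\qquad \sigma_ih_i(\sigma)=\sigma_i\langle m(\sigma),x_i\rangle-\frac MN. \tag{1}$$
Flipping neuron $i$ changes the energy by $2\sigma_ih_i(\sigma)/N$. A state is *stable* if $\sigma_ih_i(\sigma)\ge0$ for all $i$, and *strictly stable* if all these inequalities are strict. Let $Z$ be the number of stable states.

For $f:\{\pm1\}^n\to\{\pm1\}$, let $\chi(f)=\mathbb E[xf(x)]\in\mathbb R^n$, where $x$ is uniform. We set $\operatorname{sign}(0)=1$ and write $\log$ for the binary logarithm.

## 4 Counting Mixed Memories

We first fix the number of patterns and let the number of neurons grow.

**Definition 4.1.** A *mixed memory of $n$ patterns* is a vector $m\in\mathbb R^n$ without zero entries such that $\langle m,x\rangle\neq0$ for all $x\in\{\pm1\}^n$ and
$$m=\mathbb E\big[x\operatorname{sign}\langle m,x\rangle\big].$$
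Let $mm_n$ be the number of such vectors.

To see what this means for a network, fix $M\ge n$, pad $m$ with zeros, and set $\sigma_i=\operatorname{sign}\langle m,x_i\rangle$. By the law of large numbers, $m(\sigma)\to m$ almost surely as $N\to\infty$. Hence $\sigma$ is an $n$-mixed memory in the sense of [7, Definition 1.1].

The state $\sigma$ is also an attractor. Let $\gamma=\min_x|\langle m,x\rangle|$. By (1), eventually $\sigma_ih_i(\sigma)>\gamma/2$ for all $i$. Flipping one neuron changes each field by at most $2M/N$. So one parallel update sends every state within Hamming distance $\gamma N/(4M)$ to $\sigma$.

The upper bound on $mm_n$ is standard.

**Lemma 4.2.** *We have $mm_n\le2^{n^2}$. For any choice of patterns, $Z\le 2^{M^2}$.*

*Proof.* Hyperplanes through the origin split $P$ points of $\mathbb R^n$, with no point on the hyperplane, in at most $2\sum_{j<n}\binom{P-1}{j}\le 2P^{n-1}$ ways [4]. For $P\le2^n$ this is at most $2^{n^2}$. A mixed memory is determined by how it splits the cube. By (1), a stable state satisfies $\sigma_i\langle m(\sigma),x_i\rangle>0$ for all $i$, so it is determined by a split of the set $\{x_1,\dots,x_N\}\subseteq\{\pm1\}^M$. ∎

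For the lower bound, we construct a large family of weighted votes. Let $q$ be an odd prime, and let
$$K=2^k\ge64,\qquad K^2\ge 40n,\qquad L=qK,\qquad s=n-13-2k\ge2 .$$
In particular, $n\ge27$ and $L\ge192$. We name the $n$ coordinates of $x$
$$y_0,\dots,y_{11},\qquad a_0,\dots,a_{k-1},\qquad b_0,\dots,b_{k-1},\qquad z_0,\dots,z_s .$$
For $u\in\{1,\dots,q\}^s$, let $v$ be an odd integer nearest to
$$v_*=\Big(0.14L^2+q^2-\tfrac{q^2-1}{3}-4\|u\|_2^2\Big)^{1/2}.$$
Since $4\|u\|_2^2\le 4nq^2\le0.1L^2$ and $q^2\le L^2/4096$, we have $0.2L\le v_*\le0.375L$. Thus $2\le v\le 0.4L$.

Now put $Y=y_1+\dots+y_{11}$ and
$$X=L\,(6.17\,y_0+2.39\,Y),\qquad A=q\sum_{j<k}2^ja_j,\qquad B=q\sum_{j<k}2^jb_j,\qquad S=vz_0+2\sum_{j=1}^su_jz_j .$$
All decimal constants in these definitions are exact. We define the weight vector $w$ and the vote $f$ by
$$\langle w,x\rangle=X+A+B+S,\qquad f(x)=\operatorname{sign}\langle w,x\rangle .$$

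The summands have the following properties.

* We have $X=\pm L$ exactly when $(y_0,Y)=\pm(-1,3)$. Each of these two events has probability $c=165/2048$. In all other cases, $|X|\ge3.78L$.
* Both $A$ and $B$ are uniform on the $K$ odd multiples of $q$ in $(-L,L)$.
* The integer $S$ is odd, so there is a unique odd multiple $R$ of $q$ with $|R-S|<q$. Since $L$ is an even multiple of $q$, $|S|<L$ implies $|R|\le L-q$.

Finally, let
$$\Delta=\frac{R^2-q^2-0.14L^2}{4L}.$$
The quantities $S$, $R$ and $\Delta$ depend only on $z$. The next lemma averages over all other coordinates.

**Lemma 4.3.** *Fix $z$ with $|S|<L$. Then $\frac Lc\,\mathbb E[xf(x)\mid z]=g(z)$, where $g(z)$ has the following entries.*

| Coordinate | $y_0$ | $y_1,\dots,y_{11}$ | $a_j$ and $b_j$ | $z_j$ |
|---|---|---|---|---|
| Entry of $g(z)$ | $6.17L+2\Delta$ | $2.39L-\frac6{11}\Delta$ | $q2^j$ | $z_jR$ |

*Proof.* The variable $X+A$ is symmetric. Its values in $[-2L,2L]$ are the odd multiples of $q$, each with probability $c/K$.

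Fix $b$ and let $t=B+S$. Then $|t|<2L$, and $t$ is at distance less than $q$ from $B+R$, an even multiple of $q$. So $\pm t$ is not a value of $X+A$, and exactly $|B+R|/q$ of its values lie in $(-|t|,|t|)$. Therefore,
$$\mathbb E[f\mid b,z]=\operatorname{sign}(t)\,\Pr\big[|X+A|<|t|\big]=\frac cL\,(B+R). \tag{2}$$
Multiplying by $b_j$ or $z_j$ and averaging over $b$ gives the entries for $b_j$ and $z_j$. Exchanging $A$ and $B$ gives the entries for $a_j$.

We turn to the coordinates $y_i$. If $|X|\ne L$, then $f=\operatorname{sign}X$, because $|A+B+S|<3L$. By the symmetry $y\mapsto-y$, we may compute this part conditionally on $y_0=1$. This gives
$$\mathbb E[y_0f;\,|X|\ne L\mid z]=\Pr[Y\ge-1]-\Pr[Y\le-5]=\frac{462+462+330}{2048}=7.6c .$$
For $i\ge1$, symmetry lets us replace $y_i$ by $Y/11$. We use the identity
$$\sum_{j\ge j_0}(2j-l)\binom lj=l\binom{l-1}{j_0-1}$$
from the appendix of [5], which holds since each summand equals $l\binom{l-1}{j-1}-l\binom{l-1}{j}$. It yields
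$$\mathbb E[y_if;\,|X|\neq L\mid z]=\frac{\mathbb E[Y;Y\ge3]+\mathbb E[Y;Y\ge5]}{11}=\frac{\binom{10}6+\binom{10}7}{2048}=2c .$$

Next, let $X=L$. Since $L+A+B$ is an even multiple of $q$, we have $f=\operatorname{sign}(L+A+B+R)$. Write $A=-L+(2i+1)q$ and $B=-L+(2j+1)q$ with $0\le i,j<K$. Let $d=(L-R)/q$, an odd integer in $[1,2K-1]$. Then $f=-1$ if and only if $i+j\le(d-3)/2$, and there are $(d^2-1)/8$ such pairs. Hence
$$\theta_z:=\mathbb E[f\mid X=L,z]=1-\frac{(L-R)^2-q^2}{4L^2}.$$
By symmetry, $\mathbb E[f\mid X=-L,z]=-\theta_{-z}$. Replacing $z$ by $-z$ negates $R$, so
$$\theta_z+\theta_{-z}=\frac32-\frac{R^2-q^2}{2L^2}=1.43-\frac{2\Delta}L .$$
Given $X=\pm L$, the vote does not otherwise depend on $y$, we have $y_0=\mp1$, and every other $y_i$ has mean $\pm3/11$. Adding the contributions, we obtain
$$\frac1c\,\mathbb E[y_0f\mid z]=7.6-\Big(1.43-\frac{2\Delta}L\Big),\qquad \frac1c\,\mathbb E[y_if\mid z]=2+\frac3{11}\Big(1.43-\frac{2\Delta}L\Big).$$
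Multiplying by $L$ gives the remaining entries. ∎

We want the average of $g(z)$ to be close to $w$. This requires the rounding error $R-S$ to be almost uncorrelated with each $z_j$, which leads to the following condition.

**Definition 4.4.** For $1\le j\le s$, let $W_j=\sum_{1\le i\le s,\,i\ne j}u_iz_i \bmod q$. Let $D$ be the maximum of $\big|\Pr[W_j\in I]-|I|/q\big|$ over all $j$ and all cyclic intervals $I\subseteq\mathbb Z_q$. We call $u$ *good* if $nqD\le0.01$.

**Lemma 4.5.** *Let $u$ be good, and suppose that $\delta=\Pr[|S|\ge L]$ satisfies $\delta n^3L\le0.01$. Then*
$$\Big\|\frac Lc\chi(f)-w\Big\|_\infty\le\frac12,$$
*and every $x$ with $|S|<L$ satisfies*
$$f(x)\,\langle\chi(f),x\rangle\ge\frac1{60L}.$$

*Proof.* Define $g(z)$ for all $z$ by the table in Lemma 4.3. The weights in $S$ sum to at most $0.4L+2nq\le nL/2$. Thus $|R|\le nL$ and $|\Delta|\le n^2L/4$ for all $z$. As $1/c<13$ and $n\ge27$, the two sides of Lemma 4.3 differ by at most $n^2L$ in each entry even when $|S|\ge L$. It follows that
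$$\Big\|\frac Lc\chi(f)-\mathbb E g\Big\|_1\le\delta n^3L\le0.01. \tag{3}$$

Let $\rho=R-S$, and condition on $z_0$ and one $z_j$ with $j\ge1$. Then $\rho$ is a function of $W_j$. In cyclic order, it takes the values $q-1,q-3,\dots,-(q-1)$, which have mean $0$ and mean square $(q^2-1)/3$. The sets $\{\rho>\lambda\}$ and $\{\rho^2\le\lambda\}$ are cyclic intervals, so their probabilities are within $D$ of those under the uniform distribution. Integrating over $\lambda$ shows that the conditional mean of $\rho$ is within $2qD$ of $0$, and that of $\rho^2$ is within $q^2D$ of $(q^2-1)/3$. With $e_j=\mathbb E[z_j\rho]$, we conclude that
$$|e_j|\le2qD\quad(0\le j\le s),\qquad\Big|\mathbb E\rho^2-\frac{q^2-1}3\Big|\le q^2D .$$
In particular, $\sum_j|e_j|\le0.02$ and $|\mathbb E[S\rho]|\le nLqD$.

Now expand $R^2=(S+\rho)^2$ and use $\mathbb ES^2=v^2+4\|u\|_2^2$. By the definition of $v_*$ and since $|v-v_*|\le1$,
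$$|\mathbb E\Delta|\le\frac{|v^2-v_*^2|+2nLqD+q^2D}{4L}\le\frac{0.75L+1+0.03L}{4L}\le0.2 .$$
Since $\mathbb E[z_jS]$ is the weight of $z_j$, we have
$$\langle\mathbb Eg-w,x\rangle=\Big(2y_0-\frac6{11}Y\Big)\mathbb E\Delta+\sum_{j=0}^se_jz_j . \tag{4}$$
Every coefficient in (4) has absolute value at most $0.4$. Together with (3), this proves the first claim.

For the second claim, we compare $\frac Lc\langle\chi(f),x\rangle$ with $\langle w,x\rangle$ using (3) and (4).

* If $|X|=L$, then $\langle w,x\rangle$ is an odd integer. The two numbers differ by at most $\frac{40}{11}\cdot0.2+0.03<0.76$.
* If $|X|\ne L$, then $|\langle w,x\rangle|\ge0.78L>100$. The two numbers differ by at most $8\cdot0.2+0.03$.

In both cases, $f(x)\langle\chi(f),x\rangle\ge0.24c/L\ge1/(60L)$. ∎

It remains to count the good vectors. A Fourier estimate shows that at least half of all $u$ are good, provided that $n$ is large, $K\le8n$ and $q\le(\pi/2)^n/n^5$. This is Lemma A.1 in the Appendix. We can now prove the main result.

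**Theorem 4.6.** *As $n\to\infty$,*
$$n^2\log(\pi/2)-O(n\log n)\;\le\;\log mm_n\;\le\;n^2 .$$

*Proof.* The upper bound is Lemma 4.2. For the lower bound, let $K$ be the power of two in $(4n,8n]$. By Bertrand's postulate, there is a prime $q\in(Q/2,Q]$, where $Q=(\pi/2)^n/n^5$. Then $|S|\le0.4L+2nq<L$ always holds, so $\delta=0$.

Let $u$ be good and let $m=\chi(f)$. By Lemma 4.5, $\langle m,x\rangle$ is nonzero and has sign $f(x)$ for every $x$. Hence $m=\mathbb E[x\operatorname{sign}\langle m,x\rangle]$. All entries of $w$ are at least $2$, so no entry of $m$ is zero. Thus $m$ is a mixed memory.

For two different choices of $u$, the vectors $w$ differ by at least $2$ in some entry. By Lemma 4.5, the vectors $m$ differ as well. Lemma A.1 now gives $mm_n\ge q^s/2$. The claim follows since $s=n-O(\log n)$ and $\log q=n\log(\pi/2)-O(\log n)$. ∎

**Corollary 4.7.** *For the classical Hopfield model, Conjecture 1.4 of [7] fails for every sufficiently large odd $n$. The conjectured list contains only a $2^{-\Omega(n^2)}$ fraction of the mixed memories.*

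*Proof.* A member of the list on $n$ given patterns is determined by a composition of $n$, a permutation and $n$ signs. So there are at most $4^nn!$ members. ∎

Making the patterns orthogonal does not remove these states.

**Corollary 4.8.** *Let $N=2^M$, and let $x_1,\dots,x_N$ enumerate $\{\pm1\}^M$, so that the patterns are orthogonal. Then there are at least $(\pi/2)^{M^2-O(M\log M)}$ strictly stable states.*

*Proof.* Take $n=M$ in the proof of Theorem 4.6 and set $\sigma_i=f(x_i)$. Then $m(\sigma)=\chi(f)$ exactly. By (1) and Lemma 4.5, $\sigma_ih_i(\sigma)\ge1/(60L)-M/2^M$. This is positive for large $M$, since $L\le(\pi/2)^M$. ∎

## 5 Finite Networks

Theorem 4.6 and Lemma 4.2 show that $Z=2^{\Theta(M^2)}$ once $N$ is large enough in terms of $M$. In a smaller random network, sampling noise destroys mixtures whose margin is too thin. We now determine how the number of stable states grows with $N$.

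### 5.1 Lower Bound

The prime $q$ controls both the number of states in our construction and their margin. We choose it according to the noise.

**Theorem 5.1.** *There is a constant $C$ such that the following holds for all large $M$ and all $N\ge M^2$. Let $q$ be an odd prime with*
$$q\le\min\Big\{\frac{\sqrt N}{CM\ln N},\ \frac{(\pi/2)^M}{M^5}\Big\}.$$
*With probability at least $1-2/N$, there are at least $\frac14q^{M-2\log M-19}$ strictly stable states.*

*Proof.* Use the construction with $n=M$. Let $K$ be the power of two in $(K_0,2K_0]$, where
$$K_0=\min\{4M,\ 10\sqrt{M\ln N}\}.$$
For large $M$, all conditions on $K$ hold, and $s\ge M-2\log M-19$. Moreover,
$$L\le\frac{20}C\sqrt{\frac N{M\ln N}} .$$
If $K_0=4M$, then $\delta=0$ as before. Otherwise, Hoeffding's inequality gives
$$\delta\le\Pr\Big[\Big|2\sum_{j\ge1}u_jz_j\Big|\ge0.6L\Big]\le2\exp\Big(-\frac{0.36L^2}{8Mq^2}\Big)\le2N^{-4.5}.$$
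Since $M,L\le\sqrt N$, Lemma 4.5 applies to every good $u$.

Let $\gamma=1/(60L)$, so that $N\gamma^2/M\ge(C/1200)^2\ln N$. Fix a good $u$ and set $\sigma_i=f(x_i)$. We say that $u$ *succeeds* if

1. $|S|<L$ at every $x_i$,
2. $\big|\frac N{N-1}h_i(\sigma)-\langle\chi(f),x_i\rangle\big|\le\gamma/2$ for every $i$, and
3. $\|m(\sigma)-\chi(f)\|_\infty\le\gamma$.

The first condition fails with probability at most $N\delta$, and the third with probability at most $2Me^{-N\gamma^2/2}$.

For the second, condition on $x_i$. Then $\frac N{N-1}h_i(\sigma)$ is the average of $N-1$ independent copies of $\langle x_i,x\rangle f(x)$. This variable has mean $\langle\chi(f),x_i\rangle$. Its absolute value is that of a sum of $M$ independent signs, so its sub-Gaussian norm is $O(\sqrt M)$. An average of $r$ independent variables of sub-Gaussian norm at most $\tau$ deviates from its mean by $t$ with probability at most $2e^{-\Omega(rt^2/\tau^2)}$ [12, Theorem 2.6.2 and Lemma 2.6.8]. So the second condition fails with probability at most $2Ne^{-\Omega(N\gamma^2/M)}$.

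For large $C$, the total failure probability is at most $1/N$. By Markov's inequality, at least half of the good vectors succeed with probability at least $1-2/N$. By Lemma A.1, these are at least $q^s/4$ vectors.

If $u$ succeeds, the first two conditions and Lemma 4.5 show that $\sigma$ is strictly stable. For different good $u$, the vectors $\chi(f)$ differ by at least $c/L>2\gamma$ in some entry. By the third condition, the resulting states are distinct. ∎

### 5.2 Upper Bound

A stable state is determined by its overlap, and there are roughly $N^M$ possible overlaps. We show that each of them reproduces itself with probability at most roughly $N^{-M/2}$.

**Theorem 5.2.** *There is a constant $C$ such that for $N\ge M^2$, with probability at least $1-3\cdot2^{-M}$,*
$$Z\le(CN/M)^{M/2}.$$

*Proof.* If $N\ge M4^M$, this follows from Lemma 4.2. So we may assume $\sqrt N\le4^M$. Below, $C_1,\dots,C_4$ are absolute constants.

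For $M\le N$, an $N\times M$ matrix of independent signs has operator norm at most $C_1\sqrt N$ with probability at least $1-2e^{-N}$ [12, Theorem 4.4.5]. On this event, $t=Nm(\sigma)$ is an integer vector of Euclidean norm at most $C_1N$ for every $\sigma$. The unit cubes around these vectors lie in a ball of radius $C_1N+\sqrt M$. Comparing volumes, there are at most $(C_2N/\sqrt M)^M$ such vectors.

Fix one of them. By (1), a stable state with $Nm(\sigma)=t$ must have $\sigma_i=\operatorname{sign}\langle t,x_i\rangle$. So there is at most one such state, and its existence implies
$$\sum_{i=1}^Nx_i\operatorname{sign}\langle t,x_i\rangle=t .$$
By Lemma A.2, this has probability at most $C_3^MN^{-(M-1)/2}$. The expected number of stable states with $\|Nm(\sigma)\|_2\le C_1N$ is therefore at most
$$\sqrt N\,\big(C_2^2C_3^2N/M\big)^{M/2}\le(C_4N/M)^{M/2}.$$
By Markov's inequality, the actual number exceeds $2^M$ times this bound with probability at most $2^{-M}$. ∎

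**Corollary 5.3.** *Let $M\to\infty$. The following hold with probability tending to one.*

*(a) If $N\ge M^{2+\varepsilon}$ for a fixed $\varepsilon>0$, then $\log Z=\Theta_\varepsilon(M\min\{M,\log N\})$.*

*(b) If $\log N/\log M\to\infty$ and $N\le(\pi^2/4)^M$, then $\log Z=(\frac12+o(1))M\log N$.*

*Proof.* The upper bounds follow from Lemma 4.2 and Theorem 5.2. For the lower bounds, take the largest prime allowed in Theorem 5.1. By Bertrand's postulate, $\log q=\Omega_\varepsilon(\min\{M,\log N\})$ in case (a), and $\log q=\frac12\log N-O(\log M)$ in case (b). ∎

## 6 Conclusion

We have shown that $n$ patterns in a classical Hopfield network have $2^{\Theta(n^2)}$ mixed memories. The familiar majorities and tie-breaking hierarchies form a vanishing fraction of them. This is a statement about their number, and it does not say how often recall from a random state ends in one of the new mixtures.

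Several questions remain. We have placed $\log mm_n/n^2$ between $0.651-o(1)$ and $1$, but we have not found its limit. For polynomial $N$, Theorems 5.1 and 5.2 differ by a constant factor in the exponent. Finally, our construction relies on the weights being proportional to the overlaps. This is not so in dense Hopfield models with higher-degree energies, and our results do not decide the conjecture of [7] for those models.

## A Appendix

**Lemma A.1.** *In the construction of Section 4, let $n$ be sufficiently large, $K\le8n$ and $q\le(\pi/2)^n/n^5$. Then at least half of all $u\in\{1,\dots,q\}^s$ are good.*

*Proof.* We use the discrete form of the Erdős–Turán argument. For a cyclic interval $I$ and $0<|\ell|<q/2$,
$$\Big|\sum_{r\in I}e^{2\pi\mathrm i\ell r/q}\Big|\le\frac1{|\sin(\pi\ell/q)|}\le\frac q{2|\ell|}.$$
Fourier inversion on $\mathbb Z_q$ therefore gives
$$D\le\sum_{j=1}^s\ \sum_{\ell=1}^{(q-1)/2}\frac1\ell\prod_{i\ne j}\big|\cos(2\pi\ell u_i/q)\big| .$$
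Choose $u$ uniformly. Since $q$ is an odd prime, the numbers $2\ell u_i$ are independent and uniform modulo $q$. Each factor has mean
$$\kappa=\frac1q\sum_{|r|<q/2}\cos(\pi r/q)=\frac1{q\sin(\pi/(2q))}.$$
Note that $\kappa\le2/3$ and $\kappa=\frac2\pi(1+O(q^{-2}))$. The harmonic sum is at most $\ln q\le n$, so
$$\mathbb E_u[nqD]\le n^3q\,\kappa^{s-1},\qquad\text{where }s-1\ge n-20-2\log n .$$
If $q\le n$, this is at most $n^4(2/3)^{s-1}=o(1)$. If $q>n$, it is $O\big(n^{-2}(\pi/2)^{2\log n}\big)=o(1)$, because $\pi/2<2$. Markov's inequality completes the proof. ∎

**Lemma A.2.** *There is a constant $C$ such that for all $N\ge M^2$, all $f:\{\pm1\}^M\to\{\pm1\}$ and all $t\in\mathbb Z^M$,*
$$\Pr\Big[\sum_{i=1}^Nf(x_i)x_i=t\Big]\le C^MN^{-(M-1)/2}.$$

*Proof.* Let $\varphi(\omega)=\mathbb E\,e^{\mathrm if(x)\langle\omega,x\rangle}$. By Fourier inversion, the probability is at most the average of $|\varphi(\omega)|^N$ over $\omega\in[-\pi,\pi]^M$.

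Fix $\omega$. Let $r_\mu=\sin^2(2\omega_\mu)$ and $r_*=\sum_\mu r_\mu-\max_\mu r_\mu$. Distribute the coordinates over two sets $J_1,J_2$, always adding the next one to the set with the smaller sum of $r_\mu$. The final sums differ by at most $\max_\mu r_\mu$, so both are at least $r_*/2$. Let $V_b=\sum_{\mu\in J_b}\omega_\mu x_\mu$ for $b=1,2$.

Pair each $x$ with the point obtained by negating its coordinates in $J_2$. The phases of the two points are $\pm(V_1+V_2)$ and $\pm(V_1-V_2)$, so they differ by $\pm2V_1$ or $\pm2V_2$. Hence,
$$|\varphi(\omega)|\le\mathbb E\max\{|\cos V_1|,|\cos V_2|\}\le1-\tfrac12\,\mathbb E\min\{\sin^2V_1,\sin^2V_2\}. \tag{5}$$

Consider $V=V_b$ and let $p=\prod_{\mu\in J_b}\cos2\omega_\mu$. Then $|p|\le e^{-r_*/4}$, and
$$\mathbb E\sin^2V=\frac{1-p}2\ge\frac{\min\{1,r_*\}}{10},\qquad \mathbb E\sin^4V=\frac18\Big(3-4p+\prod_{\mu\in J_b}\cos4\omega_\mu\Big).$$
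We claim that $\mathbb E\sin^4V\le7(\mathbb E\sin^2V)^2$. If $p<1/\sqrt2$, this holds because $\mathbb E\sin^2V>1/7$. Otherwise, $\cos^22\omega_\mu\ge1/2$ for all $\mu\in J_b$, which implies $0\le\cos4\omega_\mu\le\cos^42\omega_\mu$. In that case,
$$\mathbb E\sin^4V\le\frac{3-4p+p^4}8=\frac{(1-p)^2(3+2p+p^2)}8\le3(\mathbb E\sin^2V)^2 .$$

By the Paley–Zygmund inequality, $\sin^2V$ is at least half its mean with probability at least $1/28$. Since $V_1$ and $V_2$ are independent, (5) gives $|\varphi(\omega)|\le e^{-c_0\min\{1,r_*\}}$ for an absolute constant $c_0>0$. Thus,
$$|\varphi(\omega)|^N\le e^{-c_0N}+\sum_{\nu=1}^M\prod_{\mu\ne\nu}e^{-c_0N\sin^2(2\omega_\mu)} .$$
Each factor in the product has average $O(N^{-1/2})$ over $\omega_\mu$. Also, $N\ge M\sqrt N$ implies $e^{-c_0N}\le(c_0\sqrt N)^{-M}$. Averaging over $\omega$ proves the lemma. ∎
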